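# Sample Complexity of Active Sequential Estimation up to an Additive Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

A statistician samples adaptively from $K$ sources that depend on a shared parameter $\theta$ and on private parameters $\alpha_i$. Sampling may end once the posterior variances fall below prescribed tolerances. Mukherjee, Tajer, Chen, and Das bounded the required number of samples to first order, leaving a multiplicative gap that can grow linearly in $K$. We close this gap for arbitrary ratios of the tolerances, and the answer is an explicit linear program. For comparable tolerances we go beyond first order. Away from degenerate parameter values, the program gives the optimal expected delay up to a bounded number of samples, and a simple rule attains it. When there is only a shared parameter, with tolerance $\beta$, we show that the optimal Bayesian delay contains a further term $\kappa\log(1/\beta)$. We compute $\kappa$ and prove that the remainder is again bounded.

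## 1 Introduction

### 1.1 Overview

Suppose that sensor $i$ reports samples from $\mathcal N(\theta,\alpha_i)$, and that the mean and all the variances must be estimated to given accuracies. Each variance imposes a quota on its own sensor. The samples that fill these quotas also carry information about $\theta$, and any information still missing should be collected from the least noisy sensor. This describes what one would do if the parameters were known.

They are not known, so the quotas and the best sensor must be learned. Moreover, the posterior precisions fluctuate by the square root of the sample size, and each can change when a different sensor is sampled. We determine how many samples these difficulties cost.

### 1.2 Related Literature

**Active Sampling for Estimation.** The problem studied here is that of Mukherjee et al. [1], who use the conditional cost of [2]. For a shared parameter alone, they obtain the leading term of the delay. With private parameters, they define a quantity $W_{\boldsymbol\beta}$, recalled in Section 6. They state an asymptotic lower bound $W_{\boldsymbol\beta}/(K+1)$ and an upper bound $(\frac1{K+1}+h)W_{\boldsymbol\beta}$ for some $h\in(0,1)$.

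First-order optimality for a combined estimation and sampling cost goes back to [3] and was extended to controlled observations in [4]. Kujala [5] and Li and Zhao [6] prove first-order optimality of greedy designs for vector parameters. Kim et al. [7] treat error probabilities in adaptive testing. These results concern leading terms.

**Second-order Theory.** Bounded excess cost is classical for a single source [8, 9]. Second-order results also exist for allocation between two normal populations [10] and for controlled testing with finitely many states [11]. We know of no such result for the problem of [1].

We borrow several ideas. Sampling the currently worst-estimated quantity is familiar from [12]. Margin conditions, and logarithmic regret for myopic rules, appear in bandits with covariates [13, 14]. Lemma 2 is a uniform version of the Laplace expansion of posterior moments [15].

### 1.3 Contributions

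- **Exact leading term.** We identify the first-order sample complexity for all ratios of the tolerances (Theorem 6). The allocation proposed in [1] can exceed it by a factor of order $\sqrt K$.
- **Bounded remainder.** For comparable tolerances, our converse and achievability bounds differ by a constant number of samples at every nondegenerate parameter (Theorems 3 and 4). Under further conditions, the same holds on average over the prior (Theorem 5). This is the main result.
- **Cost of learning the best source.** Without private parameters, we find the exact logarithmic term of the Bayesian delay. The greedy rule is within a constant number of samples of the optimum (Theorems 1 and 2).

## 2 Active Sampling Model

We consider two settings.

- In **Setting I**, the unknown is $\phi=\theta\in\Theta$, and we put $u_i=\theta$.
- In **Setting II**, the unknown is $\phi=(\theta,\alpha_1,\dots,\alpha_K)$ with $\alpha_i\in\mathcal A_i$, and we put $u_i=(\theta,\alpha_i)$.

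Given $\phi$, experiment $i\in[K]$ has an i.i.d. stream $Y_{i,1},Y_{i,2},\dots$ with density $f_i(\cdot\mid u_i)$, and the streams are independent. Its $k$-th use reveals $Y_{i,k}$.

Let $\mathcal F_t$ be generated by the first $t$ observations and any independent randomization. A procedure consists of $\mathcal F_t$-measurable choices $\psi(t+1)\in[K]$ and a stopping time $T$. The vector $n(t)$ counts the uses of each experiment. We write $\mathbb E_\phi$ for expectation given $\phi$, and $\mathbb E$ when $\phi$ is drawn from the prior.

## 3 Problem Statements

### 3.1 Estimating Shared and Private Parameters

As in the procedures of [1], the estimates are $\nu_t=\mathbb E[\theta\mid\mathcal F_t]$ and $\mathbb E[\alpha_i\mid\mathcal F_t,\theta=\nu_t]$. Their conditional quadratic costs are the reciprocals of the precisions

$$P_0(t)=\frac1{\operatorname{Var}(\theta\mid\mathcal F_t)},\qquad P_i(t)=P_i(t;\nu_t),\quad\text{where}\quad P_i(t;\vartheta)=\frac1{\operatorname{Var}(\alpha_i\mid\mathcal F_t,\theta=\vartheta)} .$$

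Given tolerances $\boldsymbol\beta=(\beta,\beta_1,\dots,\beta_K)$ in $(0,1]$, set $b_0=1/\beta$, $b_i=1/\beta_i$, and $M=\max_jb_j$. In Setting I, only the index $j=0$ is present.

A procedure is *admissible* if $P_j(T)\ge b_j$ for all $j$, almost surely on $\{T<\infty\}$. Let $\mathcal P(\boldsymbol\beta)$ be the infimum of $\mathbb E[T]$ over admissible procedures. The tolerances are *$\Lambda$-comparable* if $b_j\ge M/\Lambda$ for all $j$.

### 3.2 Technical Assumptions

Write $\lambda_i=\log f_i$.

- **A1.** The parameters are independent a priori, and each ranges over a compact interval $[x_-,x_+]$. Each prior density has the form $(x-x_-)^{a}(x_+-x)^{a'}w(x)$, with *exponents* $a,a'\ge0$ and $w$ positive and $C^2$.
- **A2.** The support of $f_i(\cdot\mid v)$ does not depend on $v$, and $\lambda_i(y\mid v)$ is $C^4$ in $v$. Each moment of $G_i(y)=\max_{1\le|\mu|\le4}\sup_v|\partial^\mu\lambda_i(y\mid v)|$ is bounded uniformly in the true parameter.
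- **A3.** For some $c_0>0$, $D_{\rm KL}(f_i(\cdot\mid u)\,\|\,f_i(\cdot\mid v))\ge c_0|u-v|^2$.
- **A4.** The scores have mean zero. The Fisher matrix $\mathbf J_i=\mathbb E_\phi[\nabla\lambda_i\nabla\lambda_i^\top]=-\mathbb E_\phi[\nabla^2\lambda_i]$ is $C^2$ in $u_i$.

Compared with [1], we require more smoothness and nonsingular Fisher matrices, but we allow unbounded scores. Uniform priors satisfy A1.

In Setting I, let $I_i=\mathbf J_i$. In Setting II, let

$$J_i=(\mathbf J_i)_{22},\qquad I_i=\operatorname{sc}(\mathbf J_i),\qquad\text{where }\operatorname{sc}(H)=H_{11}-H_{12}^2/H_{22}.$$

Since A3 gives $\mathbf J_i\succeq2c_0\mathrm{Id}$, all these numbers lie in a known interval $[\underline J,\overline J]\subset(0,\infty)$. Let $I^*=\max_iI_i$, attained at $i^*$. Let $d=d(\phi)$ be the smaller of $1$ and the distance from $\phi$ to the boundary.

Constants $c,C>0$, including those implied by $O(\cdot)$, may change from line to line. They depend on the model, the priors, and $\Lambda$. They do not otherwise depend on $\boldsymbol\beta$, and never on $\phi$ or the procedure.

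## 4 Active Sampling for Shared Parameters

### 4.1 Sampling and Stopping Rules

Let $\hat\theta_t$ be the maximum likelihood (ML) estimate. The greedy procedure of [1], whose sampling rule is that of [4], starts arbitrarily and then uses

$$\psi(t+1)\in\arg\max_iI_i(\hat\theta_t),\qquad T=\inf\{t:P_0(t)\ge b_0\}.$$

### 4.2 Performance Guarantees

We add one assumption.

- **A5.** The set $\mathcal C$ of points where $\arg\max_iI_i$ is not unique is finite and interior to $\Theta$. At each $z\in\mathcal C$ there are exactly two maximizers $i,i'$, and $\varsigma(z)=|I_i'(z)-I_{i'}'(z)|>0$.

With $\pi$ the prior density of $\theta$, define

$$\kappa=\sum_{z\in\mathcal C}\frac{\pi(z)\,\varsigma(z)}{2I^*(z)^2}.$$

**Theorem 1 (Converse).** *In Setting I, assume A1–A5 with prior exponents greater than $4$. Every admissible procedure satisfies*

$$\mathbb E[T]\ge\frac1\beta\,\mathbb E\Big[\frac1{I^*(\theta)}\Big]+\kappa\log\frac1\beta-C .$$

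*Proof.* See Appendix B.

**Theorem 2 (Achievability).** *Under the same assumptions, the greedy procedure satisfies*

$$\mathbb E[T]\le\frac1\beta\,\mathbb E\Big[\frac1{I^*(\theta)}\Big]+\kappa\log\frac1\beta+C .$$

*Proof.* See Appendix C.

## 5 Active Sampling for Shared and Private Parameters

### 5.1 Sampling Rule

Let the tolerances be $\Lambda$-comparable, and put

$$\underline m=\frac M{2\Lambda\overline J},\qquad t_0=K\lceil\underline m\rceil,\qquad\bar t=\Big\lceil\frac{3(K+1)M}{\underline J}\Big\rceil. \tag{1}$$

The *deficit* of constraint $j$ is $D_j(t)=M(1-P_j(t)/b_j)$, and we write $D(t)=\max_jD_j(t)$. The *largest-deficit procedure* samples as follows.

1. Until time $t_0$, use the experiments in rotation.
2. At a time $t_0\le t<\bar t$, *serve* a constraint $j$ with $D_j(t)=D(t)$. If $j\ge1$, this means choosing $\psi(t+1)=j$. If $j=0$, it means choosing an experiment that maximizes $I_i$ at the joint ML estimate $\hat\phi_t$.
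3. From time $\bar t$ on, return to rotation.

### 5.2 Stopping Rule

The procedure stops at $T=\inf\{t:D(t)\le0\}$, so it is admissible.

### 5.3 Performance Guarantees

Put $\rho_i=\beta I_i/(\beta_iJ_i)$ and $\rho=\sum_i\rho_i$, and define

$$N(\phi)=\sum_{i=1}^K\frac1{\beta_iJ_i}+\frac{(1-\rho)_+}{\beta I^*}. \tag{2}$$

This is the minimum of $\sum_in_i$ subject to $\sum_in_iI_i\ge1/\beta$ and $n_iJ_i\ge1/\beta_i$ for all $i$. The distance of this program from degeneracy, and our remainder, are

$$\gamma(\phi)=\min\Big\{1,\ |1-\rho|,\ \min_{i\ne i^*}(I^*-I_i)\Big\},\qquad\mathcal E(\phi)=\frac1{d^5}+\frac{\sqrt M}{1+\gamma^2M}.$$

**Theorem 3 (Converse).** *In Setting II, assume A1–A4 and $\Lambda$-comparable tolerances. For every admissible procedure and every interior $\phi$,*

$$\mathbb E_\phi[T]\ge N(\phi)-C\,\mathcal E(\phi).$$

*Proof.* See Appendix D.

**Theorem 4 (Achievability).** *Under the same assumptions, the largest-deficit procedure satisfies, for every interior $\phi$,*

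$$\mathbb E_\phi[T]\le N(\phi)+C\,\mathcal E(\phi).$$

*Proof.* See Appendix E.

Here $N$ is of order $M$, whereas $\mathcal E\le d^{-5}+1/(2\gamma)$, and $\gamma$ depends on the tolerances only through their ratios. Even when $\gamma=0$, the remainder at a fixed $\phi$ is of order $\sqrt M$.

**Theorem 5 (Bounded Bayesian excess).** *Suppose in addition that the prior exponents exceed $4$, and that $\mathbb P(\gamma\le x)\le Lx$ for all $x>0$. Then the largest-deficit procedure satisfies*

$$\mathbb E[N]-C(1+L)\le\mathcal P(\boldsymbol\beta)\le\mathbb E[T]\le\mathbb E[N]+C(1+L).$$

*Proof.* Integrate Theorems 3 and 4 over the prior. We have $\mathbb E[d^{-5}]<\infty$, and the second term of $\mathcal E$ has mean at most $L\int_0^\infty\sqrt M(1+x^2M)^{-1}dx\le2L$. ∎

Comparability is not needed for the leading term.

**Theorem 6 (Arbitrary tolerances).** *In Setting II, assume A1–A4 and fix an interior $\phi$. Let all tolerances tend to zero, at arbitrary relative rates.*

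1. *Admissible procedures satisfy $\liminf\mathbb E_\phi[T]/N\ge1$. This remains true if $\nu_T$ is replaced, also inside $P_i$, by any estimate of $\theta$ whose conditional cost is at most $\beta$.*
2. *For any $\Lambda\ge1$, the largest-deficit procedure with targets $\max\{b_j,M/\Lambda\}$ is admissible and satisfies $\limsup\mathbb E_\phi[T]/N\le1+(K+1)\overline J/(\Lambda\underline J)$.*

*Hence the optimal value of $\mathbb E_\phi[T]$ is $(1+o(1))N(\phi)$.*

*Proof.* See Appendix F.

## 6 Examples

### 6.1 Shared Parameter

Take the sources $\mathcal N(0,\theta)$ and $\mathcal N(0,1-\theta)$ of [1], with $\Theta\subset(0,1)$ compact and containing $1/2$ in its interior. The informations cross at $1/2$, where $I^*=2$ and $\varsigma=16$. For priors as in Theorem 1,

$$\mathcal P(\beta)=\frac2\beta\,\mathbb E[\min\{\theta,1-\theta\}^2]+2\pi(1/2)\log\frac1\beta+O(1).$$

### 6.2 Shared and Private Parameters

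For the sources $\mathcal N(\theta,\alpha_i)$, with variances bounded away from zero, we have $I_i=1/\alpha_i$ and $J_i=1/(2\alpha_i^2)$. Therefore

$$N=\sum_i\frac{2\alpha_i^2}{\beta_i}+\min_i\alpha_i\cdot\Big(\frac1\beta-\sum_i\frac{2\alpha_i}{\beta_i}\Big)_+ .$$

The condition on $\gamma$ in Theorem 5 holds uniformly over $\Lambda$-comparable tolerances. Indeed, the prior densities are bounded, $\rho$ is affine in $\alpha_1$ with slope at least $2/\Lambda$, and $|I_i-I_j|\ge c|\alpha_i-\alpha_j|$.

The bounds of [1] use the following minimum over probability vectors $q$, and its sampling rule tracks the minimizer:

$$W_{\boldsymbol\beta}=\min_q\Big\{\frac1{\beta\sum_iq_i(\mathbf J_i)_{11}}+\sum_i\frac1{\beta_iq_iJ_i}\Big\}.$$

For diagonal Fisher matrices, $N$ is obtained by replacing the sum of these $K+1$ terms by their maximum. The difference matters. Take $K=k+1$, $b_1/J_1=km$, and $b_i/J_i=m$ for $i\ge2$, with $b_0=o(m)$. Then $N=2km$, while the minimizing $q$ is asymptotically proportional to $(\sqrt k,1,\dots,1)$. With these frequencies, the first quota is filled only after about $km(1+\sqrt k)$ samples, which is $(1+\sqrt k)/2$ times the optimum.

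For nondiagonal matrices, Theorem 6 shows that $(\mathbf J_i)_{11}$ must also be replaced by $I_i$.

## 7 Conclusions

Under the stated conditions, both problems of [1] are solved up to a bounded number of samples. Learning the best source costs $\kappa\log(1/\beta)$ samples when there is only a shared parameter. Comparable private constraints remove this cost, because their quotas supply the exploration. We have not determined the second-order term when the ratios of the tolerances diverge, and we have not optimized the power of $d$.

## Appendix A. Useful Lemmas

The posterior depends on a procedure only through the data revealed. We may therefore regard $P_j$, $\nu$, and $\hat\phi$ as functions of the count vector $n$. Write $|n|=\sum_in_i$, $a_0=(I_1,\dots,I_K)$, and $a_i=J_i\mathbf 1_i$, where $\mathbf 1_i$ is the $i$-th unit vector. Norms $\|\cdot\|_p$ are taken under $\mathbb P_\phi$.

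Let $\ell_{i,k}(v)=-k^{-1}\sum_{s\le k}\lambda_i(Y_{i,s}\mid v)$, normalized by an additive constant to vanish at $u_i$, and let $\bar\ell_i$ be its mean. Define

$$e_i(k)=\max_{1\le|\mu|\le3}\sup_v|\partial^\mu(\ell_{i,k}-\bar\ell_i)(v)|+\Big|\frac1k\sum_{s\le k}G_i(Y_{i,s})-\mathbb E_\phi G_i\Big|,\qquad\xi_m=1+\max_{i,\,k\le m}\frac{k\,e_i(k)}{\sqrt m}.$$

In Setting I, put $m(n)=|n|$ and $e(n)=\sum_in_ie_i(n_i)/|n|$. In Setting II, put $m(n)=\min_in_i$ and $e(n)=\max_ie_i(n_i)$.

**Lemma 1.** *For every $p$, we have $\|\xi_m\|_p\le C_p$ and $\|\sup_{m(n)\ge m}e(n)\|_p\le C_p/\sqrt m$.*

*Proof.* On an interval or a rectangle, Sobolev's inequality gives $\sup|g|^p\le C_p\int(|g|^p+|\nabla g|^p)$ for $p>2$. Apply it to $g=k\,\partial^\mu(\ell_{i,k}-\bar\ell_i)$. At each point, $g$ and $\nabla g$ are centered i.i.d. sums whose increments have bounded moments. The Doob and Marcinkiewicz–Zygmund inequalities give the first bound. Summing it over the blocks $[2^lm,2^{l+1}m]$ gives the second. ∎

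**Lemma 2 (Posterior precisions).** *Write $e=e(n)$, $\epsilon=1/(m(n)d^2)$, and $H_i=\nabla^2\ell_{i,n_i}(\hat u_i)$.*

*(a) If $m(n)\ge1$, then $|\hat\phi-\phi|\le Ce$.*

*(b) If $e\le cd$ and $\epsilon\le c$, then $|\nu-\hat\theta|\le C\epsilon d$ and, for $|\vartheta-\hat\theta|\le cd$,*

$$P_0(n)=(1+O(\epsilon))\sum_in_i\operatorname{sc}(H_i),\qquad P_i(n;\vartheta)=\big(1+O(\epsilon+|\vartheta-\hat\theta|)\big)\,n_i(H_i)_{22}.$$

*Here $\operatorname{sc}(H)=H$ in Setting I. In particular, $P_j(n)=(1+O(\epsilon+e))\,a_j\cdot n$.*

*(c) Let $\Gamma_i=\sum_{s\le n_i}G_i(Y_{i,s})$. In Setting I, $P_0(n)\le C(1+\sum_i\Gamma_i)^2$. In Setting II, $P_i(n;\vartheta)\le C(1+\Gamma_i)^2$ for all $\vartheta$.*

*Proof.* We treat Setting II and write $\ell_i=\ell_{i,n_i}$. For Setting I, apply the same argument to the single function $\sum_in_i\ell_i/|n|$, omitting the private coordinates.

(a) We may assume that $e$ is small. The derivatives of $\ell_i$ of orders one to four are then bounded. For $|v-u_i|\le c$ and all $v'$, we claim that

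$$\ell_i(v')-\ell_i(v)-\nabla\ell_i(v)\cdot(v'-v)\ge\tfrac{c_0}4|v'-v|^2. \tag{3}$$

First consider $\bar\ell_i$, with constant $c_0/2$. If $|v'-v|$ is below a small constant, the inequality holds because $\nabla^2\bar\ell_i$ is Lipschitz and equals $\mathbf J_i$ at $u_i$. Otherwise it holds because, by A3, the left side is at least $c_0|v'-v|^2-C|v-u_i|$. Replacing $\bar\ell_i$ by $\ell_i$ changes the left side by at most $Ce|v'-v|^2$. This proves (3).

Since $|\nabla\ell_i(u_i)|\le Ce$, (3) gives $\ell_i(\hat u_i)-\ell_i(u_i)\ge c|\hat u_i-u_i|^2-Ce^2$. The sum of the left sides with weights $n_i$ is nonpositive, so $|\hat\theta-\theta|\le Ce$. Next, $\ell_i(\hat u_i)\le\ell_i(\hat\theta,\alpha_i)\le\ell_i(u_i)+Ce^2$, so $|\hat u_i-u_i|\le Ce$.

(b) By (a), $\hat\phi$ is at distance at least $d/2$ from the boundary, so it is a critical point. Use the coordinates

$$x_0=\sqrt{|n|}\,(\theta'-\hat\theta),\qquad x_i=\sqrt{n_i}\,(\alpha_i'-\hat\alpha_i),$$

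for which $\sum_in_i|u_i'-\hat u_i|^2=|x|^2$. Let $Q(x)=\sum_in_i(\ell_i(u_i')-\ell_i(\hat u_i))$, and let $Q_2=\frac12x^\top Hx$ and $Q_3$ be its quadratic and cubic Taylor terms. The eigenvalues of $H$ lie in $[c,C]$. On the parameter set, (3) and Taylor's theorem give

$$Q\ge c|x|^2,\qquad|Q_3|+|Q-Q_2|\le C\sqrt\epsilon\,|x|^3,\qquad|Q-Q_2-Q_3|\le C\epsilon|x|^4 .$$

Now let $\pi$ be any density as in A1, let $v$ be at distance at least $d/4$ from its endpoints, and put $\zeta=|v'-v|/d$. Then $|\pi'(v)/\pi(v)|\le C/d$ and

$$\Big|\frac{\pi(v')}{\pi(v)}-1-\frac{\pi'(v)}{\pi(v)}(v'-v)\Big|\le C\zeta^2(1+\zeta)^{a+a'}.$$

For $\zeta\le1/8$ this is Taylor's theorem. For larger $\zeta$ it follows from $\pi(v')/\pi(v)\le C(1+\zeta)^{a+a'}$. In our coordinates, $\zeta\le\sqrt\epsilon|x|$.

Combine these bounds with $|e^{-A}-e^{-B}+(A-B)e^{-B}|\le(A-B)^2e^{-\min\{A,B\}}$. The posterior density of $x$ is then proportional to

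$$e^{-Q_2(x)}\big(1+g\cdot x-Q_3(x)\big)+O\big(\epsilon\,e^{-c|x|^2}\big),\qquad|g|\le C\sqrt\epsilon .$$

This also holds outside the parameter set, because there $\epsilon|x|^2\ge c$. The term $g\cdot x-Q_3$ is odd. Hence $x$ has mean $O(\sqrt\epsilon)$ and covariance $H^{-1}+O(\epsilon)$. Since $(H^{-1})_{00}=|n|/\sum_in_i\operatorname{sc}(H_i)$ and $1/|n|\le\epsilon d^2$, the claims for $\nu$ and $P_0$ follow.

Near $\hat u_i$ we have $\partial_\alpha^2\ell_i\ge c$, and $\partial_\alpha\ell_i(\hat u_i)=0$. So $\ell_i(\vartheta,\cdot)$ has a critical point within $C|\vartheta-\hat\theta|$ of $\hat\alpha_i$. Its second derivative there is $(H_i)_{22}+O(|\vartheta-\hat\theta|)$. The same expansion in one dimension gives the claim for $P_i$.

(c) The conditional log-likelihood of $\alpha_i$ is $\Gamma_i$-Lipschitz. From any point, move toward the farther endpoint by at most $c/(1+\Gamma_i)$. By A1, the posterior density decreases by at most a constant factor along this segment. The density is therefore bounded by $C(1+\Gamma_i)$. A density bounded by $B$ has variance at least $1/(12B^2)$. ∎

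From here through Appendix E, the tolerances are $\Lambda$-comparable. In Setting I we use (1) with $\Lambda=1$, except that $t_0=\lceil\underline m\rceil$. Define

$$\xi=\xi_{\bar t},\qquad R=\xi^2+d^{-2},\qquad\mathcal R=\{n\in\mathbb R_+^K:m(n)\ge\underline m,\ |n|\le\bar t\},$$

$$\mathcal G=\{\xi_m\le M^{1/50}\text{ for all }m\le\bar t\}.$$

By Lemma 1, $\mathbb P_\phi(\mathcal G^c)\le C_pM^{-p}$ for every $p$. We will use the condition

$$M\text{ exceeds a sufficiently large constant, and }d\ge M^{-1/5}. \tag{4}$$

Let $S_i(k)$ be the centered sum of $(\nabla\lambda_i,\nabla^2\lambda_i)(Y_{i,s}\mid u_i)$ over $s\le k$, and let $S(n)=(S_i(n_i))_i$. For $|n|\le\bar t$ we have $|S(n)|\le C\xi\sqrt M$. For every procedure, $S(n(t))$ is a martingale, so

$$\mathbb E_\phi\,S(n(T\wedge\bar t))=0. \tag{5}$$

**Lemma 3 (Linearization).** *Assume (4). The following hold on $\mathcal G$.*

*(a) If $|n|\le\bar t$ and $P_j(n)\ge b_j$ for all $j$, then $m(n)>\lceil\underline m\rceil$.*

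*(b) For all count vectors $n\in\mathcal R$,*

$$P_j(n)=a_j\cdot n+B_j(n)\cdot S(n)+O(R). \tag{6}$$

*Given $\phi$, the functions $B_j$ are deterministic, homogeneous of degree zero, bounded by $C$, and $C/M$-Lipschitz on $\mathcal R$. Moreover,*

$$P_j(n)=a_j\cdot n+O(\xi\sqrt M),\qquad|\hat\phi-\phi|\le C\xi/\sqrt M. \tag{7}$$

*Proof.* (a) On $\mathcal G$ we have $\Gamma_i\le Cn_i+M^{1/50}\sqrt{n_i}$, so Lemma 2(c) forces $m(n)\ge c\sqrt M$. Then $e/d\le CM^{-3/100}$ and $\epsilon\le CM^{-1/10}$. Lemma 2(b) now gives $m(n)\ge(1-o(1))M/(\Lambda\overline J)$.

(b) Here $e\le C\xi/\sqrt M$ and $M\epsilon\le Cd^{-2}$. Let $\mathbf J(n)=\sum_in_i\mathbf J_i$, with each matrix embedded in the coordinates of $\phi$. Its eigenvalues lie in $[cM,CM]$. Let $S^{(1)}(n)$ be the total score, which is a linear function of $S(n)$. Expanding the likelihood equation and the Hessians gives

$$\hat\phi-\phi=\mathbf J(n)^{-1}S^{(1)}(n)+O(e^2),$$

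$$H_i=\mathbf J_i+\nabla^2(\ell_i-\bar\ell_i)(u_i)+\nabla^3\bar\ell_i(u_i)[\hat u_i-u_i]+O(e^2).$$

In Setting I, use the second expansion for the pooled function. Substitute into Lemma 2(b) and expand $\operatorname{sc}$ to first order. The error is $O(Me^2+M\epsilon)=O(R)$. The coefficients of $S(n)$ are affine functions, with bounded coefficients, of the entries of the matrices $n_i\mathbf J(n)^{-1}$. This gives the stated properties of $B_j$. Finally, (7) follows from $R\le C\xi\sqrt M$ and Lemma 2(a). ∎

The error in (7) is of order $\sqrt M$. The next lemma shows that much smaller errors accumulate during the final approach to the stopping time. Put $A_j=(M/b_j)a_j$ and

$$E_j(s,t)=D_j(t)-D_j(s)+A_j\cdot(n(t)-n(s)).$$

In Setting I, every sample is regarded as serving constraint $0$.

**Lemma 4 (Final approach).** *Consider the greedy procedure in Setting I or the largest-deficit procedure in Setting II.*

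*(a) For every interior $\phi$, $\|T\|_2\le C(M+d^{-2})$.*

*(b) Fix $\delta\in(0,1)$ and assume (4), with a constant depending on $\delta$. There is a random variable $F\ge1$ with $\mathbb E_\phi F\le C_\delta d^{-2}$ such that, on $\mathcal G$, we have $t_0<T<\bar t$ and*

$$|E_j(\sigma,T)|\le\delta D(\sigma)+F\qquad\text{for all }j\text{ and all }t_0\le\sigma<T. \tag{8}$$

*Proof.* (a) Let $k_0$ be the least integer $k\ge C/d^2$ with $\sup_{m(n)\ge k}e(n)\le cd$. Lemma 1 gives $\mathbb P_\phi(k_0>k)\le C(kd^2)^{-3}$, so $\|k_0\|_2\le Cd^{-2}$. By Lemma 2(b), all constraints hold once $m(n)\ge\max\{k_0,2M/\underline J\}$. Both procedures reach such counts by time $C(M+k_0)$.

(b) Lemma 3(a) gives $T>t_0$. By (7), a constraint served at a time in $[t_0,T\wedge\bar t)$ has $a_j\cdot n<2M$. Each service increases $a_j\cdot n$ by at least $\underline J$. Thus $T\wedge\bar t\le t_0+(K+1)(2M/\underline J+1)<\bar t$.

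Continue the sampling rule beyond $T$. For integers $l\ge0$, define

$$\tau_l=\inf\{t\ge t_0:D(t)\le2^l\}\wedge\bar t,\qquad V_l=\max_i\sup_{k\ge1}\frac{|S_i(n_i(\tau_l)+k)-S_i(n_i(\tau_l))|}{k^{3/5}}.$$

The unused part of each stream at a stopping time is again i.i.d. Applying Lemma 1 on dyadic blocks gives $\|V_l\|_p\le C_p$. Hence all moments of $V=1+\sup_l2^{-l/5}V_l$ are bounded.

Work on $\mathcal G$, where $\tau_l\le T$, and put $k=T-\tau_l$. Fix a small $\eta>0$. For $\tau_l\le t\le T$, (6) and Young's inequality give

$$|E_j(\tau_l,t)|\le CV2^{l/5}k^{3/5}+\frac{C\xi k}{\sqrt M}+CR\le\eta(2^l+k)+C_\eta(V^5+R). \tag{9}$$

If $k\ge1$, some constraint $j$ is served at least $k/(K+1)$ times in $[\tau_l,T)$. At the last such time $t$ we have $D_j(t)>0$, so

$$\underline J\Big(\frac k{K+1}-1\Big)\le A_j\cdot(n(t)-n(\tau_l))\le2^l+|E_j(\tau_l,t)|.$$

For small $\eta$, it follows that $k\le C2^l+C_\eta(V^5+R)$. The right side of (9) is therefore at most $C\eta2^l+C_\eta(V^5+R)$.

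Given $\sigma$, choose the least $l\ge0$ with $D(\sigma)\le2^l$. Then $\tau_l\le\sigma$ and $2^l\le1+2D(\sigma)$. Since $E_j(\sigma,T)=E_j(\tau_l,T)-E_j(\tau_l,\sigma)$, we obtain (8) with $F=C_\delta(V^5+R)$. ∎

In particular, (8) gives the following bound on the overshoot:

$$\text{if }j\text{ is served at }\sigma\text{ and }A_j\cdot(n(T)-n(\sigma))\le C,\text{ then }-D_j(T)\le CF. \tag{10}$$

**Exceptional cases.** If (4) fails, then $M\le Cd^{-5}$, so terms of order $M$ are absorbed by the remainder $O(d^{-5})$. By Lemma 4(a), this includes the expected delay of our procedures. If (4) holds, any variable with $L^2$ norm $O(M)$ contributes $O(1)$ on $\mathcal G^c$, by the Cauchy–Schwarz inequality. In Appendices B–E it thus suffices to prove the pathwise bounds under (4) and on $\mathcal G$.

The last lemma concerns Setting I under A5. Put $r(\theta)=\min\{1,\operatorname{dist}(\theta,\mathcal C)\}$ and $\Delta_i=1-I_i/I^*$. By compactness and A5, $\Delta_i\ge cr$ for $i\ne i^*$.

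We use the following bound of Haeusler [16, Theorem 1]. If $X_s$ is a finite martingale difference sequence and $\Phi$ is the standard normal distribution function, then

$$\sup_x\Big|\mathbb P\Big(\sum_sX_s\le x\Big)-\Phi(x)\Big|\le C\Big(\sum_s\mathbb EX_s^4+\mathbb E\Big|\sum_s\mathbb E[X_s^2\mid\mathcal F_{s-1}]-1\Big|^2\Big)^{1/5}. \tag{11}$$

**Lemma 5 (Loss in one step).** *(a) For every sampling rule and $1\le H\le t^{1/50}$,*

$$t\,\mathbb E\big[\Delta_{\psi(t+1)}\mathbb 1\{r\le H/\sqrt t\}\big]\ge\kappa-Ct^{-1/20}-CH^{-2}.$$

*(b) For the greedy rule, $t\,\mathbb E[\Delta_{\psi(t+1)}]\le\kappa+Ct^{-1/20}$.*

*Proof.* We may take $t$ large. Fix $z\in\mathcal C$, write $I=I^*(z)$, and let $Y_s$ denote the observation at time $s$. At $\theta_\pm=z\pm h/\sqrt t$ with $0<h\le H$, the product of the prior density and the second-smallest $\Delta_i$ is

$$\frac{\pi(z)\varsigma(z)h}{I\sqrt t}\big(1+O(H/\sqrt t)\big). \tag{12}$$

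(a) Let $\tau$ be the first time at which $\sum_{s\le\tau}I_{\psi(s)}(z)\ge tI$. Then $t\le\tau\le Ct$. Under $\theta_+$, consider

$$X=(tI)^{-1/2}\sum_{s\le\tau}\lambda'_{\psi(s)}(Y_s\mid\theta_+).$$

Its conditional variances sum to $1+O(H/\sqrt t)$, and its fourth moments sum to $O(1/t)$. By (11), its distribution function is within $Ct^{-1/10}$ of $\Phi$.

Let $\mathcal L$ be the log-likelihood ratio of $\theta_+$ to $\theta_-$ at time $\tau$. Taylor's theorem and Lemma 1 give

$$\Big\|\frac{\mathcal L}{2h\sqrt I}-X-h\sqrt I\Big\|_2\le\frac{CH^2}{\sqrt t}.$$

Hence $\mathbb P_{\theta_+}(\mathcal L\le0)\ge\Phi(-h\sqrt I)-Ct^{-1/10}$. The same bound holds for $\mathbb P_{\theta_-}(\mathcal L>0)$ by symmetry.

The best experiments at $\theta_+$ and $\theta_-$ differ, and $\psi(t+1)$ is $\mathcal F_\tau$-measurable. By the Neyman–Pearson lemma, its two error probabilities sum to at least $2\Phi(-h\sqrt I)-Ct^{-1/10}$. Multiply by (12), integrate against $dh/\sqrt t$ over $(0,H]$, and sum over $z$. The claim follows from

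$$\int_0^H2h\,\Phi(-h\sqrt I)\,dh=\frac1{2I}-O(H^{-2}).$$

(b) The greedy loss is at most $C|\hat\theta_t-\theta|$, and it vanishes unless $|\hat\theta_t-\theta|\ge r$. Lemmas 1 and 2(a) give

$$\|\hat\theta_t-\theta\|_p\le C_p/\sqrt t. \tag{13}$$

With $H=t^{1/50}$, the region $r>H/\sqrt t$ therefore contributes $O(t^{-2})$.

At $\theta=\theta_\pm$, summing (13) over earlier steps gives $\|\sum_{s\le t}I_{\psi(s)}(\theta)-tI\|_p\le C_pH\sqrt t$. Define $X$ as above, at this $\theta$ and with $\tau=t$. By (11), its distribution function is again within $Ct^{-1/10}$ of $\Phi$.

Outside an event of probability $O(t^{-2})$, $e(n(t))$ is small and $\hat\theta_t$ lies in a small fixed neighborhood of $z$. The likelihood equation then gives

$$\hat\theta_t-\theta=\frac{\sqrt{tI}\,X}{\sum_{s\le t}I_{\psi(s)}(\theta)}+O\big(e(n(t))^2\big).$$

So, outside that event, $\sqrt{tI}(\hat\theta_t-\theta)$ equals $X$ plus an error of $L^2$ norm $O(H/\sqrt t)$. In this neighborhood only the two best experiments are selected, and the choice is correct if $\hat\theta_t$ lies strictly on the same side of $z$ as $\theta$. The error probability is thus at most $\Phi(-h\sqrt I)+Ct^{-1/10}$. Integrating against (12) on both sides of each $z$ proves the claim. ∎

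## Appendix B. Proof of Theorem 1

Extend the sampling rule arbitrarily beyond $T$. Put

$$Z=B_0\big(M\mathbf 1_{i^*}/I^*\big)\cdot S(n(T\wedge\bar t))/I^*,$$

which has mean zero by (5). Let $k$ be the number of samples up to $T$ not taken from $i^*$.

If $T\le\bar t$, Lemma 3 gives $n(T)\in\mathcal R$ and $|B_0(n(T))-B_0(T\mathbf 1_{i^*})|\le Ck/M$. By (6) and homogeneity,

$$T-\frac M{I^*}+Z=\frac{P_0(T)-M}{I^*}+\sum_{t=0}^{T-1}\Delta_{\psi(t+1)}+O\Big(R+\frac{k\xi}{\sqrt M}\Big). \tag{14}$$

Let $\eta=C\xi/\sqrt M$, $t_1=\lfloor\underline m\rfloor<T$, and $H_t=\min\{t^{1/50},(t_1/t)^{1/4}\}$. Each suboptimal sample contributes at least $\Delta_{\psi(t+1)}-\eta\ge-(\eta-cr)_+$ to (14). Since $P_0(T)\ge M$, we obtain

$$T\wedge\bar t-\frac M{I^*}+Z\ge\sum_{t=1}^{t_1}(\Delta_{\psi(t+1)}-\eta)\,\mathbb 1\{r\le H_t/\sqrt t\}-\bar t(\eta-cr)_+-CR .$$

This also holds if $T>\bar t$, because the left side then exceeds $t_1$.

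Now average over the data and the prior. The term $R$ and the exceptional cases contribute $O(\mathbb E[d^{-5}])=O(1)$. By Lemma 1,

$$\mathbb E\big[\bar t(\eta-cr)_+\big]\le C\,\mathbb E\frac{\sqrt M}{1+r^2M}\le C,\qquad\sum_{t\le t_1}\mathbb E\big[\eta\,\mathbb 1\{r\le H_t/\sqrt t\}\big]\le\frac C{\sqrt M}\sum_{t\le t_1}\frac{t_1^{1/4}}{t^{3/4}}\le C .$$

By Lemma 5(a), the remaining sum has mean at least

$$\sum_{t\le t_1}\frac{\kappa-Ct^{-1/25}-C\sqrt{t/t_1}}t\ge\kappa\log M-C.\qquad∎$$

## Appendix C. Proof of Theorem 2

We bound the terms of (14), using $T<\bar t$. Applying (10) at $\sigma=T-1$ gives $P_0(T)-M\le CF$. By Lemma 5(b), $\mathbb E\sum_{t<\bar t}\Delta_{\psi(t+1)}\le\kappa\log M+C$.

Finally, (13) and the Cauchy–Schwarz inequality give

$$\mathbb E_\theta\big[\xi\,\mathbb 1\{\psi(t+1)\ne i^*\}\big]\le\frac C{1+tr^2}.$$

For $t\ge1$, the prior average of the right side is at most $C/\sqrt t$. Hence $\mathbb E[k\xi\mathbb 1_{\{T<\bar t\}}]\le C\sqrt M$. Taking expectations in (14) completes the proof. ∎

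## Appendix D. Proof of Theorem 3

Define two nonnegative vectors, indexed by $j=0,\dots,K$:

$$y^{(0)}=\Big(0,\frac1{J_1},\dots,\frac1{J_K}\Big),\qquad y^{(1)}=\Big(\frac1{I^*},\frac{1-I_1/I^*}{J_1},\dots,\frac{1-I_K/I^*}{J_K}\Big).$$

Both satisfy $\sum_jy_ja_j=(1,\dots,1)$, and $N=\max\{y^{(0)}\cdot b,\ y^{(1)}\cdot b\}$. The vector

$$n^*=(b_i/J_i)_i+\frac{b_0(1-\rho)_+}{I^*}\mathbf 1_{i^*}$$

satisfies $a_j\cdot n^*\ge b_j$ for all $j$, and $|n^*|=N$. This verifies that (2) is the value of the linear program. Note that $n^*\in\mathcal R$.

If $\rho>1$, let $y=y^{(0)}$ and $\mathcal B=[K]$. Otherwise let $y=y^{(1)}$ and $\mathcal B=\{0,\dots,K\}\setminus\{i^*\}$. In both cases:

- $y\cdot b=N$, and $y_j=0$ for $j\notin\mathcal B$;
- $y_j\ge c\gamma$ and $a_j\cdot n^*=b_j$ for $j\in\mathcal B$;
- $\|v\|\le C\max_{j\in\mathcal B}|a_j\cdot v|$ for all $v\in\mathbb R^K$.

Define the weighted overshoot and a noise term by

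$$X=\sum_jy_j(P_j(T)-b_j)\ge0,\qquad Z=\sum_jy_jB_j(n^*)\cdot S(n(T\wedge\bar t)).$$

By (5), $\mathbb E_\phi Z=0$. If $T\le\bar t$, Lemma 3 gives

$$T-N+Z=X+O\Big(R+\frac\xi{\sqrt M}\|n(T)-n^*\|\Big). \tag{15}$$

In particular, the error is $O(\xi\sqrt M)$.

Let $\mathcal H=\{\xi\le c_1\gamma\sqrt M\}$, with $c_1$ a small constant. On $\mathcal H$ we have $\gamma>0$, and the three properties above together with (7) give

$$\|n(T)-n^*\|\le CX/\gamma+C\xi\sqrt M .$$

Substituting into (15), we obtain on $\mathcal H\cap\{T\le\bar t\}$ that

$$|T-N+Z-X|\le X/2+CR. \tag{16}$$

If $T>\bar t$, then $\bar t-N+Z\ge0$, because $N\le\bar t/3$ and $|Z|\le CM^{13/25}$. Thus in all cases

$$T\wedge\bar t-N+Z\ge-CR-C\xi\sqrt M\,\mathbb 1_{\mathcal H^c}.$$

Since $\mathbb E_\phi\xi^3\le C$,

$$\mathbb E_\phi\big[\xi\sqrt M\,\mathbb 1_{\mathcal H^c}\big]\le\frac{C\sqrt M}{1+\gamma^2M}. \tag{17}$$

Taking expectations proves the theorem. ∎

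## Appendix E. Proof of Theorem 4

We keep the notation of Appendix D. Put $x_j(t)=P_j(t)/b_j$ and $\eta=\xi/\sqrt M$. The procedure serves a constraint with the smallest $x_j$. For $t_0\le t\le T$, (7) gives $x_j(t)\ge c$ and

$$x_i(t)=\frac{J_in_i(t)}{b_i}+O(\eta),\qquad x_0(t)=\sum_i\rho_ix_i(t)+O(\eta). \tag{18}$$

We also have $A_0=\sum_i\rho_iA_i$ and $c\le\rho_i\le C$. Apply Lemma 4 with a constant $\delta\le\min_i\rho_i/2$.

By Lemma 3(a), every experiment is used after time $t_0$. Let $\sigma_i$ be the last time $t<T$ with $\psi(t+1)=i$.

**Step 1: $T\le N+C\xi\sqrt M$.** If constraint $i$ is served at $\sigma_i$, then $x_i(\sigma_i)<1$, and (18) gives $x_i(T)\le1+C\eta$. So if constraint $0$ is never served, then $T\le y^{(0)}\cdot b+CM\eta$, as required.

Otherwise, let $\sigma$ be the last time at which constraint $0$ is served, and put $x=x_0(\sigma)\in[c,1)$. Since $x_i(\sigma)\ge x$, (18) gives $\rho\le1+C\eta$. Only private constraints are served after $\sigma$, so

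$$x_i(T)\le\max\{x_i(\sigma),1\}+C\eta\le x_i(\sigma)+1-x+C\eta .$$

By (18), $x_0(T)\le x+\rho(1-x)+C\eta\le1+C\eta$.

For each $i$, either constraint $i$ is served at $\sigma_i$, or experiment $i$ is the estimated best one at that time. In the second case, (7) gives $I^*-I_i\le C\eta$, so $y_i^{(1)}\le C\eta$. Consequently $y_j^{(1)}(a_j\cdot n(T)-b_j)\le CM\eta$ for every $j$. Summing over $j$ gives $T\le y^{(1)}\cdot b+CM\eta$.

**Step 2: $X\le CF$ on $\mathcal H$.** It suffices to show that $-D_j(T)\le CF$ for $j\in\mathcal B$. On $\mathcal H$ we have $\eta\le c_1\gamma$, and we decrease $c_1$ if necessary.

Suppose first that $\rho>1$, so that $\rho\ge1+\gamma$. By (18), $x_0(t)>\min_ix_i(t)$ throughout, and constraint $0$ is never served. Applying (10) at each $\sigma_i$ proves the claim.

Suppose next that $\rho\le1$, so that $\rho\le1-\gamma$. By (7), serving constraint $0$ always selects $i^*$. Hence (10) gives

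$$-D_i(T)\le CF\qquad(i\ne i^*). \tag{19}$$

It remains to treat $j=0$. Put $\sigma=\sigma_{i^*}$ and $v=n(T)-n(\sigma)$.

If constraint $i^*$ is served at $\sigma$, then (19) also holds for $i^*$. By (18),

$$x_0(T)\le\rho+CF/M+C\eta\le1+CF/M,$$

which is the claim.

If constraint $0$ is served at $\sigma$, then $D_0(\sigma)=D(\sigma)$. For $i\ne i^*$, (8) and (19) give $A_i\cdot v\le(1+\delta)D(\sigma)+CF$, while $A_{i^*}\cdot v\le C$. Therefore

$$A_0\cdot v\le(1-\rho_{i^*})(1+\delta)D(\sigma)+CF .$$

Using (8) once more,

$$D_0(T)\ge(1-\delta)D(\sigma)-A_0\cdot v-F\ge(\rho_{i^*}-2\delta)D(\sigma)-CF\ge-CF .$$

**Step 3: Conclusion.** Use (16) and Step 2 on $\mathcal H$, and Step 1 on $\mathcal H^c$. This gives

$$T-N+Z\le C(F+R)+C\xi\sqrt M\,\mathbb 1_{\mathcal H^c}.$$

Take expectations and apply (17) and Lemma 4. ∎

## Appendix F. Proof of Theorem 6

By Lemma 1, almost surely $e_i(k)\to0$ for every $i$. Fix such a realization of the streams. Consider all pairs $(n,\vartheta)$ that meet the constraints, namely

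$$\frac1{P_0(n)}+(\vartheta-\nu(n))^2\le\beta,\qquad P_i(n;\vartheta)\ge b_i\quad(i\in[K]).$$

As the tolerances vanish, Lemma 2(c) forces $m(n)\to\infty$ uniformly over these pairs. Lemma 2(b) then gives $\vartheta-\hat\theta\to0$ and $a_j\cdot n\ge(1-o(1))b_j$ for all $j$, again uniformly. By the linear program, $|n|\ge(1-o(1))N$. Fatou's lemma proves the first claim.

For the second claim, raising each target to at least $M/\Lambda$ increases $N$ by at most $(K+1)M/(\Lambda\underline J)$, since every entry of $y^{(0)}$ and $y^{(1)}$ is at most $1/\underline J$. Also $N\ge M/\overline J$. Now apply Theorem 4, whose remainder is $o(M)$ for fixed $\phi$ and $\Lambda$. ∎

## References

[1] A. Mukherjee, A. Tajer, P.-Y. Chen, and P. Das, "Active sampling of multiple sources for sequential estimation," arXiv:2208.05406, 2022.

[2] G. V. Moustakides, T. Yaacoub, and Y. Mei, "Sequential estimation based on conditional cost," *Proc. IEEE ISIT*, 2017.

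[3] P. J. Bickel and J. A. Yahav, "Asymptotically pointwise optimal procedures in sequential analysis," *Proc. Fifth Berkeley Symp.*, vol. 1, 1967.

[4] G. Atia and S. Aeron, "Asymptotic optimality results for controlled sequential estimation," *Proc. Allerton Conf.*, 2013.

[5] J. V. Kujala, "Asymptotic optimality of myopic information-based strategies for Bayesian adaptive estimation," *Bernoulli*, vol. 22, 2016.

[6] X. Li and H. Zhao, "Globally-optimal greedy experiment selection for active sequential estimation," arXiv:2402.08602, 2024.

[7] S. Kim, D. Ahn, and S. Min, "Fisher-information tracking for adaptive sequential estimation," arXiv:2510.07862, 2025.

[8] M. Alvo, "Bayesian sequential estimation," *Ann. Statist.*, vol. 5, 1977.

[9] M. Woodroofe, "Second order approximations for sequential point and interval estimation," *Ann. Statist.*, vol. 5, 1977.

[10] M. Woodroofe and J. Hardwick, "Sequential allocation for an estimation problem with ethical costs," *Ann. Statist.*, vol. 18, 1990.

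[11] R. Keener, "Second order efficiency in the sequential design of experiments," *Ann. Statist.*, vol. 12, 1984.

[12] A. Antos, V. Grover, and C. Szepesvári, "Active learning in heteroscedastic noise," *Theoret. Comput. Sci.*, vol. 411, 2010.

[13] M. Woodroofe, "A one-armed bandit problem with a concomitant variable," *J. Amer. Statist. Assoc.*, vol. 74, 1979.

[14] A. Goldenshluger and A. Zeevi, "Woodroofe's one-armed bandit problem revisited," *Ann. Appl. Probab.*, vol. 19, 2009.

[15] L. Tierney and J. B. Kadane, "Accurate approximations for posterior moments and marginal densities," *J. Amer. Statist. Assoc.*, vol. 81, 1986.

[16] E. Haeusler, "On the rate of convergence in the central limit theorem for martingales with discrete and continuous time," *Ann. Probab.*, vol. 16, 1988.
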